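# From Hidden Markov Models to POMDPs — the Worst-Case Cost of Removing a Random Input Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A controlled process driven by independent, identically distributed inputs becomes a stochastic process of input-output pairs. If every input has positive probability, an observable operator model for this joint process yields a predictive state representation of the same dimension for the controlled process. We determine the cost of the same step for hidden Markov models (HMMs) and partially observable Markov decision processes (POMDPs), with symbols emitted on transitions.

If the joint process is an $n$-state HMM, then the controlled process is a finite POMDP. Over all finite alphabets, the worst-case number of states of an exact POMDP is $\Theta(\varphi^n/\sqrt n)$, where $\varphi$ is the golden ratio. With four inputs and two outputs it is $\varphi^{n-o(n)}$. It remains exponential at rank five if the input alphabet may grow. We also give two examples in which no finite model of the corresponding type exists. One uses a policy with two hidden states, and the other replaces the HMM by a six-dimensional norm observable operator model.

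**Keywords:** hidden Markov models, POMDPs, observable operator models, predictive state representations, positive realization

## 1. Introduction

Observable operator models (OOMs) describe stochastic processes by products of matrices, and hidden Markov models (HMMs) are the case in which the entries are transition probabilities (Jaeger, 2000). For systems with inputs, the corresponding classes are predictive state representations (PSRs) and partially observable Markov decision processes (POMDPs) (Littman et al., 2001; Singh et al., 2004). Thon and Jaeger (2015) treat all four as sequential systems and present the two inclusions as parallel. Their learning framework connects the two settings through the identity $p=P/\pi$. Here $p$ is the controlled process, $\pi$ is the input policy, and $P$ is the joint process that is observed.

For independent random inputs, dividing by $\pi$ only rescales the matrices. An OOM for $P$ therefore gives a PSR for $p$ of the same dimension. Rescaling an HMM need not give a POMDP. The hidden state of the HMM may be correlated with future inputs, even though the observed past is not. A state of a POMDP must be able to respond to every input.

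In this paper we determine how many states it takes to remove this correlation. Let $U(n)$ be the largest number of vertices of a polytope with at most $n$ facets. Our main result is that, for $n\ge5$, the worst-case size of an exact POMDP for a process with an $n$-state HMM lies between $U(n-3)$ and $U(n)$. Both numbers are
$$\Theta(\varphi^n/\sqrt n),\qquad \varphi=(1+\sqrt5)/2 .$$
Here symbols are emitted on transitions, the inputs are independent and identically distributed with full support, and the alphabets are arbitrary finite sets.

In Section 2 we prove the upper bound with the classical method of invariant cones (Heller, 1965). The method uses one state for every vertex of a certain polytope. It considers only states inside a given linear space, so one might expect general POMDPs to be much smaller.

Section 3 contains the main contribution, which is that in the worst case they are not. From any polytope with $n$ facets we build a process that has an HMM with $n+3$ states, while every POMDP needs a separate state for each vertex. Variants give $\varphi^{n-o(n)}$ states with four inputs and two outputs, and exponentially many states at rank five with a growing input alphabet. For comparison, we adapt known arguments to deterministic processes, where the growth rate is only $3^{1/3}$. The closest earlier work is discussed in Section 3.6.

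In Section 4 we show that the conversion can fail altogether. There is a rank-five PSR that is not a finite POMDP but becomes a four-state HMM under a policy with two hidden states. There is also a process that becomes a six-dimensional norm-OOM under uniform inputs but has no finite-dimensional controlled quantum model.

### 1.1 Notation

We follow the notation of Thon and Jaeger (2015). Let $\Sigma=\Sigma_I\times\Sigma_O$ for finite input and output alphabets, and write $ao$ for $(a,o)$. Words carry a bar, and $\varepsilon$ is the empty word.

An $n$-dimensional *sequential system* (SS) $(\sigma,\{\tau_z\},\omega_\varepsilon)$ consists of a real row vector, one $n\times n$ matrix for each $z\in\Sigma$, and a column vector. For $\bar x=x_1\cdots x_t$ put $\tau_{\bar x}=\tau_{x_t}\cdots\tau_{x_1}$ and $\omega_{\bar x}=\tau_{\bar x}\omega_\varepsilon$. The SS computes the function $\bar x\mapsto\sigma\omega_{\bar x}$. Its *state space* $W$ is the span of the $\omega_{\bar x}$. The *rank* of a function is the least dimension of an SS computing it. We write $\tau_\Sigma=\sum_z\tau_z$, $\mathbf 1=(1,\dots,1)$, and $e_j$ for the unit vectors.

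A *stochastic process* is a function $P\ge0$ with $P(\varepsilon)=1$ and $P(\bar x)=\sum_zP(\bar xz)$. A *controlled process* is a function $p\ge0$ with $p(\varepsilon)=1$ and $p(\bar x)=\sum_op(\bar xao)$ for every input $a$. OOMs and linear PSRs describe exactly the stochastic and controlled processes of finite rank.

A *policy* assigns probabilities to the next input given the history, and $\pi(\bar x)$ is the product of these probabilities along $\bar x$. The *joint process* is $P=p\pi$. A *random policy* draws inputs independently with fixed probabilities $\pi(a)>0$.

## 2. Basic Properties of Nonnegative Sequential Systems

In this section we relate the sizes of HMMs and POMDPs to the facets and vertices of polytopes. The techniques are standard, and we give the proofs in the form needed later.

**Definition 1** *An SS is* nonnegative *if all its entries are. A nonnegative SS with $\sigma=\mathbf 1$ and $\mathbf 1\omega_\varepsilon=1$ is an* HMM *if $\mathbf 1\tau_\Sigma=\mathbf 1$. It is a* POMDP *if $\mathbf 1\sum_o\tau_{ao}=\mathbf 1$ for every $a$. The coordinates are called* hidden states*, or just states.*

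These models emit symbols on transitions. The state-emitting models used by Thon and Jaeger (2015) are special cases. Conversely, storing the emitted symbol in the state gives a state-emitting model. This multiplies the size by at most $|\Sigma|$ for an HMM and $|\Sigma_O|$ for a POMDP.

For stochastic processes, normalization costs no states.

**Lemma 2** *A stochastic process $P$ computed by an $n$-dimensional nonnegative SS has an HMM with at most $n$ states.*

**Proof** Delete the coordinates that vanish in every $\omega_{\bar x}$, which does not change the function. The nonnegative vectors $\sigma_t=\sigma\tau_\Sigma^t$ satisfy $\sigma_t\omega_{\bar x}=P(\bar x)$ for all $\bar x$. Every remaining coordinate is positive in some $\omega_{\bar x}$, so the sequence $(\sigma_t)$ is bounded. A limit point $\sigma'$ of its Cesàro averages satisfies
$$\sigma'\ge0,\qquad\sigma'\tau_\Sigma=\sigma',\qquad\sigma'\omega_{\bar x}=P(\bar x).$$
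Replace $\sigma$ by $\sigma'$. If $\sigma'_j=0$ and $(\tau_z)_{ij}>0$, then $\sigma'_i=0$. The coordinates on which $\sigma'$ vanishes therefore never contribute and can be deleted too. Conjugation by $\operatorname{diag}(\sigma')$ now gives an HMM. ■

**Definition 3** *For a controlled process $p$, let $h(p)$ be the least number of states of an HMM for its joint process under a random policy. Let $m(p)$ be the least number of states of a POMDP for $p$. Either number is $\infty$ if no such model exists.*

Multiplying $\tau_{ao}$ by $\pi(a)$ turns an SS for $p$ into one for $P$. This step is reversible and preserves nonnegativity. By Lemma 2, $h(p)$ is therefore the least dimension of a nonnegative SS for $p$. In particular it does not depend on which random policy is used, and
$$\operatorname{rank}(p)\le h(p)\le m(p).$$

The next lemma bounds $h(p)$ by the number of inequalities of an invariant cone.

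**Lemma 4** *Let $C=\{\omega: B\omega\ge0\}$, where $B$ has $n$ rows. Suppose that an SS satisfies $\omega_\varepsilon\in C$, $\tau_zC\subseteq C$ for all $z$, and $\sigma\ge0$ on $C$. Then its function has an $n$-dimensional nonnegative SS.*

**Proof** By Farkas' lemma, a linear form that is nonnegative on $C$ is a nonnegative combination of the rows of $B$. Hence $B\tau_z=A_zB$ and $\sigma=\beta B$ with $A_z,\beta\ge0$. The SS $(\beta,\{A_z\},B\omega_\varepsilon)$ computes the same function. ■

A POMDP is obtained from the extreme rays of an invariant cone. To count these we use the upper bound theorem (McMullen, 1970). For $2\le D<n$, it states that the largest number of vertices of a $D$-dimensional polytope with $n$ facets is
$$\binom{n-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{n-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1},\tag{1}$$
which is attained by the polar of a cyclic polytope. For $n\ge3$, the number $U(n)$ is the maximum of (1) over $D$.

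**Lemma 5** $U(n)=\Theta(\varphi^n/\sqrt n)$.

**Proof** By (1), $U(n)$ is within a constant factor of $\max_j\binom{n-j}{j}$. Put
$$\psi(t)=(1-t)\ln(1-t)-t\ln t-(1-2t)\ln(1-2t).$$
We always have $\binom{n-j}{j}\le e^{n\psi(j/n)}$. By Stirling's formula, the binomial coefficient is $\Theta(n^{-1/2}e^{n\psi(j/n)})$ when $j/n$ stays in a compact subset of $(0,1/2)$. The function $\psi$ is strictly concave, with maximum $\ln\varphi$ at $t=(5-\sqrt5)/10$. ■

**Proposition 6** *If $h(p)\le n$, then $m(p)\le U(n)$. The following procedure constructs such a POMDP.*

**Algorithm 1:** Convert an $n$-dimensional nonnegative SS for $p$ into a POMDP

1. Find the extreme rays of $C=W\cap\mathbb R^n_{\ge0}$, and put $C_0=\{\omega\in C:\sigma\omega=0\}$.
2. Form a matrix $R$ whose columns generate the extreme rays outside $C_0$, scaled so that $\sigma R=\mathbf 1$.
3. Choose nonnegative $T_z$ and $b$ such that $\omega_\varepsilon-Rb$ and all columns of $\tau_zR-RT_z$ lie in $C_0$.
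4. Return $(\mathbf 1,\{T_z\},b)$.

**Proof** The set $\{\omega\in C:\mathbf 1\omega=1\}$ is a polytope with at most $n$ facets. So $C$ is generated by at most $U(n)$ extreme rays. It contains $\omega_\varepsilon$ and is invariant under every $\tau_z$, which makes Step 3 possible.

The identity
$$\sum_o\sigma\tau_{ao}\omega=\sigma\omega\tag{2}$$
holds for every $\omega_{\bar x}$, and hence on $W$. For $\omega\in C_0$ its terms are nonnegative and sum to zero, so $C_0$ is invariant as well. Induction gives $\omega_{\bar x}\in RT_{\bar x}b+C_0$, and therefore $p(\bar x)=\mathbf 1T_{\bar x}b$. In particular $\mathbf 1b=1$. Applying (2) to the columns of $R$ gives $\mathbf 1\sum_oT_{ao}=\mathbf 1$. ■

## 3. Lower Bounds

In this section we show that Proposition 6 is optimal up to a constant factor. We first give a general construction and then apply it to three families of polytopes.

### 3.1 Testing a Point of a Polytope

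Two histories cannot share a POMDP state if some input distinguishes them with certainty. In general, two vertices of a polytope cannot be distinguished in this way by output probabilities that are affine in the point. We therefore use tests that may fail. After a successful test, a query can distinguish one chosen pair of vertices. If no query is made, the stored point remains available for further tests. Some hidden state must be able to survive all the tests, and it must be ready for a query after each of them.

**Definition 7** *A* device *consists of a full-dimensional polytope $K\subset\mathbb R^D$ with $D\ge1$, a start point $v_\ast\in K$, and finitely many moves and tests.*

- *A* move *is an affine map $K\to K$.*
- *A* test *is a pair $(\ell_0,\ell_1)$ of affine functions that are nonnegative on $K$ and have no common zero in $K$.*

*A point is* reachable *if some sequence of moves takes $v_\ast$ to it. A* schedule *is a finite sequence of moves and tests, in which moves change the current point and tests leave it unchanged. It* separates *two points if, when it is run from each of them, there is a test at which one current point is a zero of $\ell_0$ and the other is a zero of $\ell_1$.*

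**Proposition 8** *Suppose that the polytope of a device has at most $n$ facets, and that one schedule separates every two of $N$ reachable points. Then there is a controlled process $p$ with*
$$h(p)\le n+3\qquad\text{and}\qquad m(p)\ge N.$$
*Its outputs are $0$ and $1$. Its inputs are the moves, the tests, and one further symbol "$?$".*

**Proof** Scale the tests and choose $\delta>0$ so that $\delta\le\ell_0+\ell_1\le1$ on $K$ for every test. Write $\hat v=(v,1)$, and let $\hat K$ be the cone generated by $\{\hat v:v\in K\}$. This cone is defined by at most $n$ linear inequalities. Let $\mu$ be its last coordinate. Affine functions extend to linear forms, and moves extend to linear maps that preserve $\hat K$ and $\mu$.

We define an SS on vectors $\omega=(x,u_0,u_1)\in\mathbb R^{D+1}\times\mathbb R^2$ by
$$\sigma\omega=u_0+u_1,\qquad\omega_\varepsilon=(\hat v_\ast,1,0).$$
For a move $g$, a test $c=(\ell_0,\ell_1)$ and the query, the operators are
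$$\begin{aligned}
\tau_{g1}\omega&=(gx,u_0,u_1),&\tau_{g0}\omega&=0,\\
\tau_{c1}\omega&=(\delta x,\ell_0(x),\ell_1(x)),\quad&\tau_{c0}\omega&=\big(u_0+u_1-\ell_0(x)-\ell_1(x)\big)\,\omega_\varepsilon,\\
\tau_{?1}\omega&=u_1\omega_\varepsilon,&\tau_{?0}\omega&=u_0\omega_\varepsilon .
\end{aligned}\tag{3}$$
We have $\sigma\omega_\varepsilon=1$ and $\sigma(\tau_{a0}+\tau_{a1})=\sigma$ for every input $a$. Consider the cone
$$C=\{(x,u_0,u_1):x\in\hat K,\ u_0\ge0,\ u_1\ge0,\ u_0+u_1\ge\mu(x)\}.$$
It contains $\omega_\varepsilon$, and $\sigma\ge0$ on it. The move and query operators clearly preserve it. The operator $\tau_{c1}$ preserves it because $\ell_0(x)+\ell_1(x)\ge\mu(\delta x)$. The operator $\tau_{c0}$ preserves it because $\ell_0(x)+\ell_1(x)\le\mu(x)\le u_0+u_1$. So the SS computes a controlled process $p$, and Lemma 4 gives $h(p)\le n+3$.

From now on, regard a sequence of moves and tests as a word in which all outputs are $1$. Suppose that such a word $\bar x$ contains $t$ tests and takes $v_\ast$ to $v$. Then the first component of $\omega_{\bar x}$ is $\delta^t\hat v$, so
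$$p(\bar x)\ge\delta^t>0.\tag{4}$$
If $\bar x$ ends with the test $(\ell_0,\ell_1)$, then moreover
$$p(\bar x\,?o)=\delta^{t-1}\ell_o(v),\qquad o=0,1.\tag{5}$$

Let $\bar w_1,\dots,\bar w_N$ be sequences of moves reaching the $N$ points, and let $\bar y$ be the schedule. Take any POMDP $(\mathbf 1,\{T_z\},b)$ for $p$. By (4) we have $p(\bar w_i\bar y)>0$, so for each $i$ there is a hidden state $q_i$ with
$$(T_{\bar w_i}b)_{q_i}>0\qquad\text{and}\qquad\mathbf 1T_{\bar y}e_{q_i}>0 .$$

Suppose that $q_i=q_j=q$ for some $i\ne j$. Let $\bar y'$ be a prefix of $\bar y$ ending with a test that separates the $i$-th and $j$-th points. Then $\mathbf 1T_{\bar y'}e_q>0$. Since $\mathbf 1(T_{?0}+T_{?1})=\mathbf 1$, there is an output $o$ with $\mathbf 1T_{?o}T_{\bar y'}e_q>0$. Nonnegativity now gives
$$p(\bar w_i\bar y'\,?o)>0\qquad\text{and}\qquad p(\bar w_j\bar y'\,?o)>0 .$$
By (5), one of these values is zero, whichever output $o$ is. Hence $q_1,\dots,q_N$ are distinct. ■

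### 3.2 The Worst Case

We can now prove the main result.

**Proposition 9** *Let $M(n)$ be the maximum of $m(p)$ over all controlled processes $p$ with $h(p)\le n$, on arbitrary finite alphabets. For $n\ge5$,*
$$U(n-3)\le M(n)\le U(n).$$
*In particular, $M(n)=\Theta(\varphi^n/\sqrt n)$. Two outputs suffice for the lower bound.*

**Proof** The upper bound is Proposition 6. For the lower bound, take a polytope $K$ with at most $n-3$ facets and $U(n-3)$ vertices, full-dimensional in its affine hull. For each vertex $v$, choose an affine function $\ell_v\ge0$ on $K$ that vanishes only at $v$.

Take as moves the constant maps to the vertices, and as tests the pairs $(\ell_v,\ell_w)$ with $v\ne w$. All vertices are reachable from any start point, and a schedule listing all the tests separates them. Proposition 8 and Lemma 5 complete the proof. ■

### 3.3 Fixed Alphabets

The preceding example has exponentially many inputs. To avoid this, we store many vertices of a small polytope and pass them one after another through a single test.

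**Proposition 10** *Among controlled processes with four inputs, two outputs and $h(p)\le n$, the maximum of $m(p)$ is at least $\varphi^{\,n-O(n\log\log n/\log n)}$. It is therefore $\varphi^{n-o(n)}$.*

**Proof** Let $Q$ be a polytope with at most $q$ facets and $V=U(q)$ vertices. For each vertex $v$, choose an affine function $\ell_v$ with $0\le\ell_v\le1/2$ on $Q$ that vanishes only at $v$. Choose $\gamma\in(0,1)$ such that $\ell_v+\ell_w\ge\gamma$ on $Q$ whenever $v\neq w$.

There are $r=V(V-1)$ ordered pairs of distinct vertices, and $r$ is even. The corresponding maps $(\ell_v,\ell_w)$, denoted by $\lambda_1,\dots,\lambda_r$, send $Q$ into the quadrilateral
$$Z=\{(y_0,y_1):y_0,y_1\ge0,\ \gamma\le y_0+y_1\le1\}.$$
For $k\ge2$, the polytope $K=Q^k\times Z^r$ has at most $kq+4r$ facets. Define two moves on points $(x_1,\dots,x_k;z_1,\dots,z_r)$ by
$$\begin{aligned}
a(x;z)&=(x_2,\dots,x_k,x_1;\ \lambda_1(x_1),\dots,\lambda_r(x_1)),\\
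b(x;z)&=(x_2,x_1,x_3,\dots,x_k;\ z_2,\dots,z_r,z_1).
\end{aligned}$$
The only test $c$ consists of the two coordinates of $z_1$.

Consider the schedule $(a(cb)^r)^k$. The exchanges of $x_1$ and $x_2$ within a round cancel, because $r$ is even. Round $i$ therefore tests $\lambda_1(x_i),\dots,\lambda_r(x_i)$ for the original $x_i$. So the schedule separates any two points whose $Q^k$-components are different tuples of vertices.

A $k$-cycle and an adjacent transposition generate all permutations. Hence every rearrangement of the initial tuple is the $Q^k$-component of a reachable point. The $V^k$ tuples of vertices fall into at most $(k+1)^V$ classes under rearrangement, and we start in a largest class. Proposition 8 gives a process with inputs $a,b,c,?$ and
$$h(p)\le kq+4r+3,\qquad m(p)\ge V^k/(k+1)^V .$$

For large $n$, take $q=\lfloor\frac13\log_\varphi n\rfloor$ and $k=\lfloor(n-4r-3)/q\rfloor$. Lemma 5 gives $V=O(n^{1/3})$ and $\log_\varphi V=q-O(\log q)$. Thus $h(p)\le n$, $kq=n-O(n^{2/3})$, and
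$$\log_\varphi m(p)\ge kq-O(k\log q)-O(V\log n)=n-O\!\left(\frac{n\log\log n}{\log n}\right).$$
Proposition 6 gives the matching upper bound. ■

By the conversions after Definition 1, the worst case for these alphabets is $2^{\Theta(n)}$ when both models are required to be state-emitting.

### 3.4 Bounded Rank

For fixed $D$, the bound (1) is polynomial in $n$. This might suggest that processes of small rank are cheap to convert. However, the polytope in Algorithm 1 can have a much larger dimension than the rank.

**Proposition 11** *For every $k\ge1$ there is a controlled process $p$, with two outputs and an input alphabet depending on $k$, such that*
$$\operatorname{rank}(p)\le5,\qquad h(p)\le2k+4,\qquad m(p)\ge2^k+1 .$$

**Proof** Let $K\subset\mathbb R^{k+1}$ be defined by the $2k+1$ inequalities
$$y_k\ge0,\qquad y_i/2\le y_{i-1}\le1-y_i/2\quad(i=1,\dots,k).$$
It lies in the unit cube and contains $(\frac12,\dots,\frac12)$ in its interior. Put
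$$\xi=y_0,\qquad\zeta=y_0-\sum_{i=1}^k4^{-i}y_i,\qquad F(t)=t(1-t).$$
On $K$ we have $F(y_{i-1})\ge F(y_i/2)=\frac14y_i+\frac14F(y_i)$. Iterating this gives
$$\zeta-\xi^2=F(y_0)-\sum_{i=1}^k4^{-i}y_i\ \ge\ 4^{-k}F(y_k)\ \ge\ 0 .$$

For $t\in\{0,2^{-k},2\cdot2^{-k},\dots,1\}$, define $v_t\in K$ by $y_0=t$ and $y_i=2\min(y_{i-1},1-y_{i-1})$. Then $y_k\in\{0,1\}$, and all the estimates above are equalities. The affine function
$$\ell_t=\zeta-2t\xi+t^2$$
therefore vanishes at $v_t$ and is at least $(\xi-t)^2$ on $K$. So $(\ell_s,\ell_t)$ is a test whenever $s\ne t$. Use all these tests and the constant moves to the points $v_t$. Proposition 8 gives the bounds on $h(p)$ and $m(p)$.

The span of the five linear forms $u_0,u_1,\mu,\xi,\zeta$ contains $\sigma$ and is closed under composition with every operator in (3). The values of these forms therefore evolve as a five-dimensional SS for $p$. ■

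**Remark 12** *The examples in Propositions 9 to 11 can be made strictly positive.* Replace each operator in (3) by $(1-\theta)\tau_{ao}+\frac\theta2\omega_\varepsilon\sigma$. Every output then has conditional probability at least $\theta/2$. The cone $C$ and the span of the five forms remain invariant, so the bounds on $h(p)$ and on the rank persist. The POMDPs of a given size form a compact set, and the perturbed process tends pointwise to $p$ as $\theta\to0$. So the lower bound on $m(p)$ also persists for all sufficiently small $\theta>0$.

### 3.5 Deterministic Processes

The preceding bounds concern exact models and rely on rare events. For deterministic processes, which take only the values $0$ and $1$, the growth rate is smaller, but an exponential gap survives approximation. Let $H_2$ denote the binary entropy in bits.

**Proposition 13** *A deterministic controlled process with $h(p)\le n$ has $m(p)\le3^{n/3}$. For $n=3k$, this is attained by a process with three inputs and three outputs. For that process and $0\le\eta<2/3$, suppose that a POMDP produces the correct last output with probability at least $1-\eta$ on every input sequence of length at most $4k$. Then it has at least $2^{k(\log_23-H_2(\eta)-\eta)}$ states.*

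**Proof** Take a nonnegative SS for $p$ of dimension at most $n$. Say that coordinates $i$ and $j$, possibly equal, *conflict* if there are different words $\bar y,\bar y'$ with the same inputs such that $\sigma\tau_{\bar y}e_i>0$ and $\sigma\tau_{\bar y'}e_j>0$. If $p(\bar x)=1$, determinism implies that the support of $\omega_{\bar x}$ is free of conflicts.

If the supports for two such histories lie in one conflict-free set, then the histories give the same response to every input sequence. The number of distinct response functions is therefore at most the number of maximal conflict-free sets. A graph on at most $n$ vertices has at most $3^{n/3}$ maximal independent sets (Moon and Moser, 1965). We apply this to the coordinates that do not conflict with themselves. The response functions are the states of a deterministic POMDP, which proves the upper bound.

For the example, take $k$ registers with values in $\mathbb Z_3$, initially zero. One input increments the first register, and one shifts the registers cyclically. Both give output $0$. The third input is a query, which outputs the first register and clears all registers.

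Represent the contents by the concatenation of $k$ indicator vectors in $\mathbb R^3$, and let $\sigma$ sum the first block. The first two inputs act by permutation matrices, and $\tau_{?o}=\omega_\varepsilon e_{(1,o)}^\top$. Hence $h(p)\le3k$.

Load a uniformly random $X\in\mathbb Z_3^k$ using at most $3k$ inputs, and let $Y$ be the resulting hidden state of the approximating POMDP. Starting from $Y$, a sequence of $i-1$ shifts and a query returns $X_i$ with error probability at most $\eta$. Fano's inequality gives $H(X_i\mid Y)\le H_2(\eta)+\eta$, so
$$H(Y)\ge H(X)-\sum_iH(X_i\mid Y)\ge k\big(\log_23-H_2(\eta)-\eta\big).$$
This proves the last claim, and $\eta=0$ gives $m(p)\ge3^k$. ■

### 3.6 Historical Remarks

Invariant polyhedral cones go back to Heller (1965) and are a basic tool of positive realization theory (Benvenuti and Farina, 2004). Proposition 6 is an application of that method. Lemma 2 is an analogue of the normalization of nonnegative automata for stochastic languages (Denis and Esposito, 2008). The passage to facet coordinates in Lemma 4 is familiar from Yannakakis (1991).

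The closest earlier lower bounds we know are random access arguments, used for codes and automata by Ambainis et al. (2002). Harrigan et al. (2007) study the related question of how many hidden states are needed to reproduce a table of preparations and measurements. The example in Proposition 13 is of the random access type. Its upper bound adapts the argument of Jirásková and Pighizzini (2011) for self-verifying automata. It shows that no deterministic example can exceed the rate $3^{1/3}\approx1.442$. The construction in Proposition 8, which reaches $\varphi\approx1.618$, is to our knowledge new.

Polytopes with few facets and complicated planar projections are well known (Ben-Tal and Nemirovski, 2001). The one in Proposition 11 uses the tent map expansion of the square function, as in Yarotsky (2017).

## 4. Extensions

So far the policy has been random and the model of the joint process has been an HMM. In this section we change each assumption in turn.

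### 4.1 Policies with Memory

Suppose that the policy has $r$ memory states, starts in a fixed one, updates them deterministically from the history, and always gives every input positive probability. Take the product of an $n$-state HMM for $P$ with this memory, and divide each transition weight by the probability of its input. The result is a nonnegative SS for $p$, so $m(p)\le U(nr)$.

The conclusion fails if the memory of the policy is hidden. The example uses the identity $(x+y)(x^2-xy+y^2)=x^3+y^3$, an instance of the multipliers that remove negative coefficients in Pólya (1928).

**Proposition 14** *There is a controlled process of rank at most five that has no finite POMDP, but whose joint process under a certain policy is a four-state HMM. The policy has two hidden states, ignores the outputs, and always gives each input probability at least $1/4$.*

**Proof** The inputs are $a,b,?$. The policy tosses a hidden fair coin at the start and after each query. It draws the three inputs with probabilities $(\frac12,\frac14,\frac14)$ on heads and $(\frac14,\frac12,\frac14)$ on tails.

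The process $p$ outputs $0$ except possibly at the first query. If this query follows $i$ letters $a$ and $j$ letters $b$, the output is $1$ with probability
$$x^2-xy+y^2\in(0,1],\qquad x=2^{-j},\quad y=2^{-i}.$$
An SS for $p$ keeps $(1,x^2,xy,y^2)$ until the first query and needs one further coordinate afterwards.

The HMM stores the coin and a flag, which is initially $1$. It draws inputs and tosses the coin as the policy does. On $a$ or $b$ it outputs $0$. If that input is the less likely of the two under the current coin, it also sets the flag to $0$ with probability $3/4$. A query outputs the flag and sets it to $0$.

A given initial sequence with $i$ letters $a$ and $j$ letters $b$ has probability $2^{-i-j-1}(x+y)$. It occurs with the flag still equal to $1$ with probability $2^{-i-j-1}(x^3+y^3)$. The ratio is $x^2-xy+y^2$. After the first query the coin is fresh and all outputs are $0$. So the HMM generates $p\pi$.

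Suppose that $(\mathbf 1,\{T_z\},\omega_\varepsilon)$ is a POMDP for $p$. Then the nonnegative SS $(\mathbf 1T_{?1},\{2T_{a0},2T_{b0}\},\omega_\varepsilon)$ computes on $\{a,b\}^*$ the function
$$f=2^{i-j}-1+2^{j-i}.$$
Intersect the state space of this SS with the nonnegative orthant, and map each vector to the function computed from it as initial state. The image is a finitely generated cone in the span of $2^{i-j}$, $1$ and $2^{j-i}$. It contains $f$. It consists of nonnegative functions, so it is pointed.

In this basis, reading $a$ acts as $\Delta=\operatorname{diag}(2,1,\frac12)$ and reading $b$ acts as $\Delta^{-1}$. Both preserve the cone. So $\Delta$ permutes its extreme rays, and some positive power of $\Delta$ fixes each of them. That power has distinct eigenvalues, so every extreme ray consists of nonnegative multiples of one basis function. Hence all members of the cone have nonnegative coefficients. This contradicts the coefficient $-1$ in $f$. ■

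### 4.2 Norm-OOMs and Quantum Models

Among the extensions listed by Thon and Jaeger (2015) are the *norm-OOMs* of Zhao and Jaeger (2010). These compute $P(\bar x)=\|\tau_{\bar x}\omega_\varepsilon\|^2$ on a real inner product space, where $\|\omega_\varepsilon\|=1$ and $\sum_z\|\tau_z\omega\|^2=\|\omega\|^2$ for all $\omega$. Their natural controlled version requires $\sum_o\|\tau_{ao}\omega\|^2=\|\omega\|^2$ for each input $a$.

We allow a larger class of controlled models (cf. Barry et al., 2014). A *controlled quantum model* consists of a density matrix $\rho$ on $\mathbb C^N$ and completely positive maps $\mathcal T_{ao}$ such that each $\sum_o\mathcal T_{ao}$ preserves the trace. It computes $p(\bar x)=\operatorname{tr}\mathcal T_{\bar x}(\rho)$. This class contains the controlled norm-OOMs and the POMDPs.

Stochastic processes of finite rank without a finite-dimensional quantum model were found by Fanizza et al. (2024). In the following example the joint process does have such a model, and only the controlled process lacks one. The idea of storing a transformation for later use is related to the no-programming theorem of Nielsen and Chuang (1997).

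**Proposition 15** *There is a controlled process with four inputs and three outputs whose joint process under uniform inputs is a six-dimensional norm-OOM, but which has no finite-dimensional controlled quantum model.*

**Proof** Fix $\alpha$ with $\alpha/\pi$ irrational, where $\pi$ in this proof denotes the number. Let $R_1,R_2$ be the rotations of $\mathbb R^3$ by $\alpha$ about $e_1,e_2$, and let $S$ be the rotation of $\mathbb R^2$ by $\alpha$.

The process stores a $3\times2$ matrix $X$ with orthonormal columns, initially $X_0=(e_1\ e_2)$. Three inputs replace $X$ by $R_1X$, $R_2X$ and $XS$, and give output $1$. The fourth input is a query. It gives output $j\in\{1,2,3\}$ with probability $X_{j1}^2$ and resets $X$ to $X_0$.

We first construct the norm-OOM. The $2\times2$ matrix
$$B=\sum_{t\ge0}2^{-t-1}S^te_1e_1^\top S^{-t}$$
is positive definite, has trace one, and satisfies $2B=SBS^\top+e_1e_1^\top$. Give $\mathbb R^{3\times2}$ the norm $\|X\|^2=\operatorname{tr}(XBX^\top)$. Every matrix with orthonormal columns then has norm one.

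Take $\omega_\varepsilon=X_0$. Let the nonzero operators send $X$ to $\frac12R_1X$, $\frac12R_2X$, $\frac12XS$ and $\frac12X_{j1}X_0$ for $j=1,2,3$. Then $\|\tau_{\bar x}X_0\|^2=4^{-|\bar x|}p(\bar x)$. For every $X\in\mathbb R^{3\times2}$,
$$\sum_z\|\tau_zX\|^2=\tfrac12\|X\|^2+\tfrac14\operatorname{tr}\big(X(SBS^\top+e_1e_1^\top)X^\top\big)=\|X\|^2 ,$$
so this is a norm-OOM.

Now suppose that $p$ has a controlled quantum model on $\mathbb C^N$. Let $\mathcal T$ be its map for the input $R_2$ with output $1$. Put $\rho_t=\mathcal T^t(\rho)$ and $X_t=R_2^tX_0$. Each $\rho_t$ is a density matrix. We claim that
$$\operatorname{tr}(\rho_s\rho_t)=0\qquad\text{whenever}\quad\cos((t-s)\alpha)\le0.\tag{6}$$

Indeed, $X_s^\top X_t=\operatorname{diag}(\cos((t-s)\alpha),1)$. Under the stated condition there is a unit vector $w\in\mathbb R^2$ with $X_sw\perp X_tw$. Choose rotations $O$ of $\mathbb R^3$ and $O'$ of $\mathbb R^2$ such that
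$$O'e_1=w,\qquad OX_sw=e_1,\qquad OX_tw=e_2 .$$
Powers of $S$ are dense in $SO(2)$. By Euler angles, products of powers of $R_1$ and $R_2$ are dense in $SO(3)$. So input sequences approximate the map $X\mapsto OXO'$ arbitrarily well. A subsequent query gives output $1$ with probability tending to one from $X_s$ and to zero from $X_t$.

In the quantum model, these probabilities are $\operatorname{tr}(E\rho_s)$ and $\operatorname{tr}(E\rho_t)$ for an operator $0\preceq E\preceq I$ that depends only on the input sequence. By compactness, some $E$ in this range has $\operatorname{tr}(E\rho_s)=1$ and $\operatorname{tr}(E\rho_t)=0$. The supports of $\rho_s$ and $\rho_t$ then lie in its eigenspaces for $1$ and $0$. This proves (6).

Fix $s$ and put $c_t=\operatorname{tr}(\rho_s\rho_{s+t})$. Choose $q\ge1$ such that $q\alpha$ modulo $2\pi$ lies in $(0,\pi/N^2)$. For each $i\in\{0,\dots,q-1\}$, the sequence $(c_{i+qj})_{j\ge0}$ satisfies a monic linear recurrence of order $N^2$, by the Cayley–Hamilton theorem for $\mathcal T^q$.

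The angles $(i+qj)\alpha$ travel around the circle in steps shorter than $\pi/N^2$. So $N^2$ consecutive ones lie in $[\pi/2,3\pi/2]$. By (6) the sequence has $N^2$ consecutive zeros, and it therefore vanishes from there on.

Thus for every $s$ we have $\operatorname{tr}(\rho_s\rho_t)=0$ for all sufficiently large $t$. We can then successively choose $N+1$ density matrices with pairwise orthogonal supports in $\mathbb C^N$, which is impossible. ■

## 5. Conclusion

The cost of removing a random input policy depends on the model class. Passing from an OOM to a PSR leaves the dimension unchanged. Passing from an $n$-state HMM to an exact POMDP is always possible. For transition-emitting models over arbitrary finite alphabets it takes $\Theta(\varphi^n/\sqrt n)$ states in the worst case. For norm-OOMs there may be no finite-dimensional controlled counterpart.

This limits the parallel between the two inclusions in the framework of Thon and Jaeger (2015). Data collected under random inputs may come from a small HMM and have rank five, while every exact POMDP for the system is exponentially larger than the HMM. Under a policy with hidden memory, an HMM for the data does not even imply that a finite POMDP exists.

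We have not determined the optimal exponential rate for bounded rank, for state-emitting models, or for a fixed approximation error. In each case our results show exponential growth, with lower bounds whose base is smaller than $\varphi$.

## References

A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 49(4):496–511, 2002.

J. Barry, D. T. Barry, and S. Aaronson. Quantum partially observable Markov decision processes. *Physical Review A*, 90:032311, 2014.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.

L. Benvenuti and L. Farina. A tutorial on the positive realization problem. *IEEE Transactions on Automatic Control*, 49(5):651–664, 2004.

F. Denis and Y. Esposito. On rational stochastic languages. *Fundamenta Informaticae*, 86(1):41–77, 2008.

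M. Fanizza, J. Lumbreras, and A. Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. *Communications in Mathematical Physics*, 405, 2024.

N. Harrigan, T. Rudolph, and S. Aaronson. Representing probabilistic data via ontological models. arXiv:0709.1149, 2007.

A. Heller. On stochastic processes derived from Markov chains. *The Annals of Mathematical Statistics*, 36(4):1286–1291, 1965.

H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

G. Jirásková and G. Pighizzini. Optimal simulation of self-verifying automata by deterministic automata. *Information and Computation*, 209(3):528–535, 2011.

M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. In *Advances in Neural Information Processing Systems 14*, pages 1555–1561, 2001.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17(2):179–184, 1970.

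J. W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3:23–28, 1965.

M. A. Nielsen and I. L. Chuang. Programmable quantum gate arrays. *Physical Review Letters*, 79(2):321–324, 1997.

G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 73:141–145, 1928.

S. Singh, M. R. James, and M. R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. In *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*, pages 512–519, 2004.

M. Thon and H. Jaeger. Links between multiplicity automata, observable operator models and predictive state representations — a unified learning framework. *Journal of Machine Learning Research*, 16:103–147, 2015.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.

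D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

M. Zhao and H. Jaeger. Norm observable operator models. *Neural Computation*, 22(7):1927–1959, 2010.
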